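# On the Logarithmic Convergence Rate of Continual Learning with Reservoir Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir replay trains on each new example together with examples drawn from a uniform sample of the past. Han et al. (2023) argue that its memory introduces no bias in expectation, so that it keeps the $O(T^{-1/2})$ rate of SGD on smooth nonconvex losses. We determine the worst-case rate, and it is logarithmic even when the stream is i.i.d. For memory size $16\le m\le T$, replay weighted at least as heavily as new data, and the best nonincreasing step sizes, the smallest expected squared gradient over $T$ steps is
$$
\Theta\left(\frac{\log\log m}{\log m\,\log T}+\min\left\{\frac1m,\frac1{\sqrt{m\log T}}\right\}\right).
$$
Storing every example gives $\Theta(\log\log T/\log^2T)$. With the usual step size of order $T^{-1/2}$, the expected squared gradient can stay above a constant at all but a vanishing fraction of the iterates.

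## 1 Introduction

Experience replay with reservoir sampling is a standard method in continual learning (Vitter, 1985; Chaudhry et al., 2019). The learner keeps a uniform sample of the examples seen so far, and each update combines a gradient from this memory with a gradient from the stream.

Han et al. (2023) study the method as a smooth nonconvex optimization algorithm. They recommend giving the memory the larger step size and state the rate $O(T^{-1/2})$ for any memory size. Their Lemma 4.1 removes the memory error by averaging over the choice of memory. That calculation is valid at a fixed parameter, but the iterate depends on the memory. Their appendix leaves a full analysis of reservoir sampling for future work.

We give this analysis in the case that looks most favorable to replay, where all tasks have the same distribution. SGD without replay then has rate $O(T^{-1/2})$ (Ghadimi and Lan, 2013). The reservoir is also renewed indefinitely, so one might expect overfitting to wear off. However, renewing half of the reservoir requires doubling the length of the stream, and a model can overfit again after each of these $O(\log T)$ renewals.

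Our contributions are as follows.

- With a constant step size, reservoir replay can stay far from stationarity even with unlimited memory (Theorem 4.3). In this setting, the unbiasedness lemma and the resulting $O(T^{-1/2})$ rate fail.
- We prove a logarithmic lower bound for every nonincreasing schedule, memory size and replay batch size (Theorem 4.4). It holds at all iterates simultaneously.
- We give step sizes that match the bound up to a universal constant for every memory size (Theorem 5.1). With unlimited memory, accuracy $\epsilon$ takes $\exp(\Theta(\sqrt{\epsilon^{-1}\log\epsilon^{-1}}))$ steps, against $O(\epsilon^{-2})$ without replay.

## 2 Related Work

**Memory-based methods.** Knoblauch et al. (2020) and Chen et al. (2022) show that continual learning can require a large memory when tasks differ. Our obstruction occurs with identical tasks and persists when everything is stored. Gong et al. (2026) give information-theoretic generalization bounds for replay. Zheng et al. (2026) give convergence upper bounds for policy optimization, where old samples are biased because the policy changes. Here the data distribution never changes.

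**Nonconvex lower bounds.** Drori and Shamir (2020) prove an $\Omega(T^{-1/2})$ bound for SGD, using instances fitted to the step sizes, as ours are. Arjevani et al. (2023) prove polynomial bounds for general stochastic first-order methods. Both use fresh samples. We know of no earlier superpolynomial iteration lower bound for reservoir replay on an i.i.d. stream. Our blocks activate in sequence, in the spirit of the chains of Carmon et al. (2020).

**Overfitting through data reuse.** The closest lower bounds concern nonsmooth convex losses on a fixed sample (Amir et al., 2021; Schliserman et al., 2024; Vansover-Hager et al., 2025). We take from this work the idea of recording examples in the iterate. With smooth losses the record must be amplified before it can be read, and with a reservoir this must be done repeatedly within one budget of loss decrease.

**Stability.** Hardt et al. (2016) and Zhang et al. (2021) study the stability of nonconvex SGD with steps of order $1/t$. Lei (2023) bounds population gradients through stability, obtaining a polynomial rate when SGD stops well before one pass over a fixed sample. Our upper bound uses the recursion of Hardt et al. and the leave-two-out argument used by Bousquet et al. (2020) and Lei. The oldest examples in the reservoir need a separate argument.

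## 3 Preliminaries

An *instance* consists of losses $F_1,\dots,F_n:\mathbb R^d\to\mathbb R$ and an initial point $x^1$. The integers $n,d$ are unrestricted. The objective is $f=\frac1n\sum_jF_j$.

**Assumption 3.1.** Each $\nabla F_j$ is $L$-Lipschitz, $\|\nabla F_j(x)-\nabla f(x)\|\le\sigma$ for all $j,x$, and $f(x^1)-\inf f\le\Delta$.

Bounded noise implies bounded variance, so our lower bounds also hold under the usual variance assumption.

The stream is $f_i=F_{j_i}$, $i\ge1$, where the *labels* $j_i$ are independent and uniform on $\{1,\dots,n\}$. The memory has capacity $m\in\{1,2,\dots,\infty\}$. Put $m_t=\min\{m,t\}$, and write $f_I$ for the mean of $f_i$ over $i\in I$.

> **Algorithm 1: Reservoir replay.** Set $M_1=\{1\}$. For $t=1,\dots,T$:
>
> 1. Draw a uniform subset $I_t\subseteq M_t$ of size $b_t$.
> 2. Set $x^{t+1}=x^t-\alpha_t\nabla f_{I_t}(x^t)-\beta_t\nabla f_{t+1}(x^t)$.
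> 3. Form $M_{t+1}$. If $t<m$, add $t+1$. Otherwise, with probability $m/(t+1)$, let $t+1$ replace a uniformly chosen member.

A *schedule* is a deterministic sequence $(\alpha_t,\beta_t,b_t)$ with
$$
0\le\beta_t\le\alpha_t\le2/L,\qquad \alpha_{t+1}\le\alpha_t,\qquad 1\le b_t\le m_t .
$$
It may depend on $m,T,L,\Delta,\sigma$. The first condition includes ordinary replay, $\beta_t=\alpha_t$, and the range recommended by Han et al.

Set $\eta_t=\alpha_t+\beta_t$. The update is $x^{t+1}=x^t-\sum_iw_{t,i}\nabla f_i(x^t)$, where
$$
w_{t,i}=\frac{\alpha_t}{b_t}\mathbf 1\{i\in I_t\}+\beta_t\mathbf 1\{i=t+1\},\qquad\sum_iw_{t,i}=\eta_t .
$$
The sets $M_t,I_t$, which we call the *sampling*, are independent of the labels.

We use two standard properties of the reservoir. First, $M_t$ is a uniform $m_t$-subset of $\{1,\dots,t\}$, and discarded indices never return. Second, for $s\ge t$ and given the history through $M_t$, each member of $M_t$ survives to $M_s$ with probability $m_st/(m_ts)$.

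Our quantity of interest is
$$
\mathcal R(m,T)=\inf_{\text{schedules}}\ \sup_{\text{instances}}\ \min_{t\le T}\mathbb E\|\nabla f(x^t)\|^2 .
$$
With $\bar m=\max\{16,\min\{m,T\}\}$, define
$$
\rho(m,T)=\frac{L\Delta\log\log\bar m}{\log\bar m\,\log T}+\min\left\{\frac{\sigma^2}{m},\ \sigma\sqrt{\frac{L\Delta}{m\log T}}\right\}. \tag{1}
$$
Constants $c,C$, with or without subscripts, are positive and universal. The threshold $T_0$ depends only on $L\Delta/\sigma^2$.

## 4 Lower Bounds for Reservoir Replay

Proofs are in Appendix A.

### 4.1 Clocks and Traps

Let $\lambda=L/C_0$, where $C_0\ge16$ is fixed in the proof of Lemma 4.2. Define
$$
\gamma_t=\lambda\eta_t\le\tfrac14,\qquad \tau_t=\sum_{s<t}\gamma_s .
$$
We call $\tau_t$ the *time* of step $t$.

We combine instances by adding losses on disjoint coordinates. The components then evolve separately, their loss gaps and squared gradients add, and the smoothness constant is the largest of theirs.

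The first component keeps the gradient large for a prescribed period, at a cost proportional to its length.

**Lemma 4.1 (Clock).** Given a schedule, a step $t^\circ$ and $D,\varepsilon>0$, there is a noiseless one-dimensional instance with smoothness $\lambda$ and gap at most $(D+1)\varepsilon^2/\lambda$ such that $|f'(x^t)|=\varepsilon$ whenever $t\ge t^\circ$ and $\tau_t-\tau_{t^\circ}\le D$.

The second component learns to recognize stored examples. Replaying them then holds the iterate away from stationarity at no further cost.

**Lemma 4.2 (Trap).** There are constants $c_0>0$ and $C_1\ge6$ for which the following holds with $H=C_1\log\bar m$. Given a schedule, suppose that finitely many steps $t_\nu\in[2,T]$, speeds $\theta_\nu\in(0,1]$ and an amplitude $A>0$ satisfy
$$
\theta_\nu\lambda\alpha_{t_\nu}t_\nu\ge3,\qquad A^2\Big(1+\sum_\nu\theta_\nu\Big)\le c_0\min\{\sigma^2,L\Delta\}. \tag{2}
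$$
Then there is an instance satisfying Assumption 3.1 with gap at most $\Delta/2$ such that, for all $\nu$ and all $t\le T$,
$$
\theta_\nu(\tau_t-\tau_{t_\nu})\ge H\quad\Longrightarrow\quad \mathbb E\|\nabla f(x^t)\|\ge\frac{A\,t_\nu}{256\,t}.
$$

The trap records recent labels in a unit vector $u\in\mathbb R^n$. A single coordinate $u_j$ is too small for a smooth loss to react to strongly. The gradient steps therefore compute $u\otimes u$, then $u^{\otimes4}$, and so on. The squared mass of $u^{\otimes N}$ on tuples containing $j$ is $1-(1-u_j^2)^N$. After $O(\log\bar m)$ squarings this is a constant for every sufficiently replayed label, while it remains zero for unseen labels.

### 4.2 Convergence Lower Bounds

**Theorem 4.3.** For every $m,T$ and every schedule with $\alpha_t\equiv\alpha>0$, some instance satisfying Assumption 3.1 has
$$
\mathbb E\|\nabla f(x^t)\|^2\ge
\begin{cases}
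c\min\{\sigma^2,L\Delta/\log\bar m\}&\text{for all }t\le T,\\[2pt]
c\min\{\sigma^2,L\Delta\}&\text{for }C\log\bar m/(L\alpha)\le t\le T.
\end{cases}
$$

For $\alpha$ of order $T^{-1/2}$, the second line covers all but $O(\sqrt T\log T)$ iterates. Decaying the step size helps only by a logarithmic factor.

**Theorem 4.4.** For every $m$, every $T\ge T_0$ and every schedule, some instance satisfying Assumption 3.1 has
$$
\min_{t\le T}\mathbb E\|\nabla f(x^t)\|^2\ge c\,\rho(m,T).
$$

To see where the first term of (1) comes from, divide the stream into epochs in which $t$ grows by a small power of $\log\bar m$. There are about $\log T/\log\log\bar m$ epochs. In each one, a clock runs for time $O(\log\bar m)$, after which the trap takes over. The clocks share the gap $\Delta$.

**Remark 4.5.** Monotonicity of $\alpha_t$ cannot be dropped. Take $m=\infty$, $b_t=1$ and $\beta_t=0$. Remain idle until the last $N=\lfloor T^{1/4}\rfloor$ steps, and then use steps of order $N^{-1/2}$. With probability $1-O(N^2/T)$ no index is reused, and conditionally the run is SGD on fresh data. Otherwise, bounded noise and the descent inequality bound the average squared gradient by $O(1)$. For fixed $L,\Delta,\sigma$ this gives $O(T^{-1/8})$.

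## 5 Optimal Step Sizes for Reservoir Replay

Let $\mu=\min\{m,T^{1/4}\}$ and
$$
\alpha_t=\frac{h}{2L(t+\sqrt T)},\qquad
h=\begin{cases}
\dfrac14\sqrt{\dfrac{mL\Delta}{\sigma^2\log T}},& m\le\dfrac{\sigma^2\log T}{L\Delta},\\[10pt]
\dfrac{\log\mu}{4\lceil2\log_2\log\mu\rceil},&\text{otherwise.}
\end{cases} \tag{3}
$$

**Theorem 5.1.** Let $T\ge T_0$. Under Assumption 3.1, the steps (3), with any deterministic $\beta_t\in[0,\alpha_t]$ and batch sizes, satisfy
$$
\frac{\sum_{t\le T}\eta_t\,\mathbb E\|\nabla f(x^t)\|^2}{\sum_{t\le T}\eta_t}\le C\rho(m,T).
$$
Consequently $\mathcal R(m,T)=\Theta(\rho(m,T))$ for all $m$.

For large memories, the proof splits the reservoir by age. Recent examples have not had time to affect the trajectory much. Old examples may have affected it strongly, but they are few. Their bias is bounded by the distance traveled, which can be absorbed into the decrease of the objective.

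**Corollary 5.2.** Let $T(\epsilon)$ be the least $T$ with $\mathcal R(m,T)\le\epsilon$. As $\epsilon\to0$,
$$
\log T(\epsilon)=
\begin{cases}
\Theta\Big(\sqrt{\frac{L\Delta}{\epsilon}\log\frac{L\Delta}{\epsilon}}\Big),&m=\infty,\\[4pt]
\Theta\Big(\frac{L\Delta\sigma^2}{m\epsilon^2}\Big),&m\text{ fixed and finite.}
\end{cases}
$$

## 6 Conclusion

We have determined the worst-case rate of reservoir replay with nonincreasing step sizes for every memory size. Overfitting to the memory alone makes convergence logarithmic, and unlimited memory does not restore a polynomial rate.

The hard instances depend on the schedule and have very large dimension. They limit dimension-free guarantees and do not predict the behavior of particular networks. Our results do not cover step sizes computed from observed gradients, such as the NCCL rule of Han et al., and the upper bound uses bounded noise.

## Appendix A: Theoretical Analysis

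### A.1 Proofs of the Lemmas

**Proof of Lemma 4.1.** Define $R_D$ by $R_D(0)=0$ and
$$
R_D'(a)=\max\{0,\min\{a,1,D+2-a\}\}.
$$
Then $0\le R_D\le D+1$. Use the loss $-(\varepsilon^2/\lambda)R_D(a)$ with $a=\lambda x/\varepsilon$. The update is $a\leftarrow a+\gamma_tR_D'(a)$.

Start at $a=\prod_{s<t^\circ}(1+\gamma_s)^{-1}$, so that $a=1$ at step $t^\circ$. Afterwards $a=1+\tau_t-\tau_{t^\circ}$ as long as this is at most $D+1$, and there $R_D'(a)=1$. ∎

**Proof of Lemma 4.2.** Fix a smooth nondecreasing $\varphi$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put
$$
\chi(a)=1-\varphi(2a+1),\qquad\zeta(a)=a\chi(a),\qquad R=R_4 .
$$
Thus $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Fix $\kappa>0$ with $7e^3\kappa<\frac12$, $\kappa\sup|\chi'|\le\frac12$ and $\kappa\sup|\zeta'|\le\frac14$.

On any Euclidean space, define
$$
S(v)=\chi(\|v\|)v,\qquad Q(v)=\varphi(\|v\|)\frac{v\otimes v}{\|v\|^2},\qquad V(v)=\varphi(\|v\|)v .
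$$
Their first two derivatives are bounded independently of the dimension, and $S,Q$ are bounded. The function $R(\|v\|)$ is bounded and has a bounded Lipschitz gradient.

*Step 1: A recorder.* We build one recorder for each pair $(t_*,\theta)=(t_\nu,\theta_\nu)$. Write $g_t=\theta\gamma_t$, and call $\theta\tau_t$ its *local time*. Its *window* is $\mathcal W=\{\lceil t_*/2\rceil,\dots,t_*-1\}$. Since $|\mathcal W|\ge t_*/3$, monotonicity and (2) give
$$
W:=\sum_{s\in\mathcal W}g_s\ge1 .
$$

Let $K=O(\log\bar m)$ be the least integer with $2^K\ge64\bar m^4/\kappa^2$, and put $r_k=2^{k-K}$. The recorder has scalar variables $a,a'$ and tensor variables $v_k\in(\mathbb R^n)^{\otimes2^k}$ for $0\le k\le K$. Gradients are taken with respect to the rescaled coordinates $r_0a$, $r_0a'$ and $r_kv_k$. With $\mathbf e_j$ the $j$th basis vector, its loss for label $j$ is
$$
\begin{aligned}
U_j={}&-r_0^2\Big[R(a)+R(a')+\varphi(a')R(\|v_0\|)+\frac\kappa W\varphi(a)\langle S(v_0),\mathbf e_j\rangle\Big]\\
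&-\sum_{k=1}^Kr_k^2\Big[R(\|v_k\|)+\kappa\langle S(v_k),Q(v_{k-1})\rangle\Big].
\end{aligned}
$$

Since $\sum_kr_k^2\le4/3$, we have $|U_j|\le C$. Each term has a $C$-Lipschitz gradient in the rescaled coordinates, because $r_k/r_{k-1}=2$. Terms whose indices have the same parity involve disjoint variables, so $\nabla U_j$ is $C$-Lipschitz. The part depending on $j$ has gradient norm at most $C$.

Initialize $v_k=0$ and $a'=\prod_{s<t_*}(1+g_s)^{-1}$. Let $t^\circ$ be the last step whose local time is at least $2$ less than that of the first step of $\mathcal W$. Initialize $a=\prod_{s<t^\circ}(1+g_s)^{-1}$, or $a=3$ if there is no such step.

*Step 2: The instance.* Let $\Pi_j$ be the coordinate projection onto the tensor indices containing $j$. Add one scalar variable $y$, initialized at $0$, and put $\psi(y)=y\chi(|y|/2)$. Using superscripts for recorders, define
$$
q_j=\varphi\bigg(3\Big(\sum_\nu\|\Pi_jV(v_K^{(\nu)})\|^2\Big)^{1/2}\bigg),\qquad
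\Phi_j=\sum_\nu\theta_\nu U_j^{(\nu)}+\frac{y^2}2-\psi(y)q_j .
$$

Applying $V$ separately to orthogonal blocks preserves the bounds on its first two derivatives. Hence $q_j$ has bounded first and second derivatives, uniformly in the number of recorders. Therefore $\nabla\Phi_j$ is $C_0$-Lipschitz for a universal $C_0\ge16$. This fixes $\lambda=L/C_0$. Moreover,
$$
|\Phi_j-y^2/2|\le C\Big(1+\sum_\nu\theta_\nu\Big),\qquad
\|\nabla\Phi_j-\nabla\Phi_{j'}\|^2\le C\Big(1+\sum_\nu\theta_\nu\Big).
$$

Take $n=256T^2$ and $F_j(x)=(A^2/\lambda)\Phi_j(\lambda x/A)$. For small $c_0$, condition (2) gives Assumption 3.1 with gap at most $\Delta/2$. In the coordinates $\lambda x/A$, a step subtracts $\lambda\sum_iw_{t,i}\nabla\Phi_{j_i}$. Since $\psi(y)=y$ on $[0,1]$, induction gives
$$
y^{t+1}=(1-\gamma_t)y^t+\lambda\sum_iw_{t,i}\,q_{j_i}\in[0,1], \tag{4}
$$
where $q$ is evaluated at step $t$.

The term $-\psi(y)q_j$ also acts on each $v_K$. Observe that
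$$
\nabla_v\|\Pi_jV(v)\|^2=2\varphi(\|v\|)\varphi'(\|v\|)\frac{\|\Pi_jv\|^2}{\|v\|}\,v+2\varphi(\|v\|)^2\,\Pi_jv .
$$
Because $y\ge0$, its contribution to the update of $v_K$ is a nonnegative diagonal matrix times $v_K$. The contribution vanishes when $\|v_K\|\le2$. There is no other interaction between recorders.

*Step 3: Recording.* Fix a recorder and a sample path. Call a stream index $i$ *heavy* if
$$
\theta\lambda\sum_{s\in\mathcal W}w_{s,i}\ge\frac{W}{4\bar m^2}.
$$
Put $p_t=\theta\lambda\sum_iw_{t,i}\mathbf e_{j_i}$. This vector is nonnegative, and $\|p_t\|\le\|p_t\|_1=g_t$.

Until $\|v_0\|$ first reaches $1$, the tensors $v_1,\dots,v_K$ remain zero, and
$$
v_0\leftarrow\Big[1+g_t\varphi(a')+\frac\kappa W\varphi(a)\chi'(\|v_0\|)\Big\langle\frac{v_0}{\|v_0\|},p_t\Big\rangle\Big]v_0+\frac\kappa W\varphi(a)\chi(\|v_0\|)\,p_t . \tag{5}
$$
The $\chi'$ term is zero for $\|v_0\|\le\frac12$ and always has magnitude at most $g_t/2$. In particular, $v_0$ stays coordinatewise nonnegative.

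It follows that $a$ increases by $g_tR'(a)$ plus a nonnegative term that vanishes when $a\le2$. The same holds for $a'$. As in Lemma 4.1, the initialization then ensures the following.

- We have $\varphi(a)=1$ from the start of $\mathcal W$ onwards. The earlier steps with $\varphi(a)\ne0$ occupy at most $3$ units of local time.
- We have $\varphi(a')=0$ through step $t_*$, and $\varphi(a')=1$ once $2$ further units of local time have passed.

At step $t_*$, therefore, $\|v_0\|\le\kappa(W+3)/W\le4\kappa$. Also, the coordinate $j_i$ of $v_0$ is at least $\kappa/(4\bar m^2)$ for every heavy $i$.

During the next $3$ units of local time, $\|v_0\|\le7e^3\kappa<\frac12$. Within this period $\varphi(a')$ becomes $1$, and from then on the bracket in (5) is at least $1+g_t/2$. Thus no coordinate of $v_0$ ever decreases under (5).

If a heavy index exists, $\|v_0\|$ consequently reaches $1$ within local time $O(\log\bar m)$ after $t_*$. Whenever it first reaches $1$, it is at most $2$. Its direction $u$ at that step satisfies
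$$
u_{j_i}^2\ge\frac{\kappa^2}{64\bar m^4}\ge2^{-K}\qquad\text{for every heavy }i. \tag{6}
$$

*Step 4: Amplification.* For $\|v_0\|\ge1$ the recording term has zero gradient. We claim that, until $\|v_K\|$ first reaches $2$, we have $v_k=a_ku^{\otimes2^k}$ with every $a_k\ge0$ nondecreasing.

For a unit vector $e$ and $b\ge0$,
$$
DS(be)^{\top}e=\zeta'(b)e,\qquad DQ(be)^{\top}(e\otimes e)=\varphi'(b)e .
$$
So a step preserves the stated form, with
$$
a_k\leftarrow a_k+g_t\big[R'(a_k)+\kappa\zeta'(a_k)\varphi(a_{k-1})+4\kappa\varphi'(a_k)\zeta(a_{k+1})\big].
$$
The middle term is absent for $k=0$. The last term is nonnegative, and absent for $k=K$.

For $k\ge1$, the bracket is at least $\kappa\varphi(a_{k-1})$ when $a_k\le\frac12$, and at least $\frac14$ when $\frac12\le a_k\le1$. For every $k$, it is at least $R'(a_k)\ge0$ when $a_k\ge1$. This proves the claim.

These bounds also show that $a_0$ reaches $3$ in bounded local time, and that once $a_{k-1}\ge3$, the coefficient $a_k$ grows at rate at least $\kappa$ while below $3$. Hence $\|v_K\|$ reaches $2$ within local time $O(K)$. At that step, (6) gives, for heavy $i$,
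$$
\|\Pi_{j_i}v_K\|^2\ge4\big(1-(1-u_{j_i}^2)^{2^K}\big)\ge1 .
$$

From then on $S$ vanishes near $v_K$. By Step 2, every update multiplies $v_K$ by a diagonal matrix whose entries are at least $1+g_tR'(\|v_K\|)/\|v_K\|$. The projections therefore never shrink, and $\|v_K\|\ge3$ after a further bounded local time. Then $V(v_K)=v_K$. For large enough $C_1$, we conclude that on every sample path
$$
q_{j_i}=1\text{ at step }s\quad\text{if }i\text{ is heavy and }\theta(\tau_s-\tau_{t_*})\ge H-2. \tag{7}
$$
These dynamics also show that each $v_K$ is supported on tuples of labels already seen. So $q_j=0$ for every unseen label $j$.

*Step 5: Many stored indices are heavy.* If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. The Paley–Zygmund inequality gives
$$
\mathbb EX\ge\tfrac13\quad\Longrightarrow\quad\Pr(X\ge\tfrac12\mathbb EX)\ge\tfrac1{16}. \tag{8}
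$$

Condition on the reservoir history, and take $i\in M_{t_*}$ with $i\le\lceil t_*/2\rceil$. This index is stored throughout $\mathcal W$. The variables $X_s=\mathbf 1\{i\in I_s\}/b_s$, $s\in\mathcal W$, are independent with means $1/m_s$.

- If $W\ge2\bar m$, apply (8) to $\sum_s\theta\lambda\alpha_sX_s$. Its mean is at least $W/(2\bar m)\ge1$, so $i$ is heavy with probability at least $1/16$.
- If $W<2\bar m$, apply (8) to $\sum_sX_s$. Its mean is at least $t_*/(3m_{t_*})\ge\frac13$. With probability at least $1/16$, monotonicity and (2) give
$$
\sum_s\theta\lambda\alpha_sX_s\ge\frac{\theta\lambda\alpha_{t_*}t_*}{6\bar m}\ge\frac1{2\bar m}\ge\frac W{4\bar m^2}.
$$

In expectation, such indices make up at least half of $M_{t_*}$. The expected heavy fraction of $M_{t_*}$ is therefore at least $1/32$. By the survival probability in Section 3, the expected heavy fraction of $I_s$ is at least $t_*/(32s)$ for all $s\ge t_*$.

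*Step 6: The population gradient.* Suppose $\theta(\tau_t-\tau_{t_*})\ge H$. Let $s_0$ be the first step satisfying the time condition in (7). Then $\tau_t-\tau_{s_0}\ge1$. By (4), (7), Step 5 and $\lambda\alpha_s\ge\gamma_s/2$,
$$
\mathbb Ey^{s+1}\ge(1-\gamma_s)\mathbb Ey^s+\gamma_s\frac{t_*}{64t}\qquad(s_0\le s<t).
$$
Thus $\mathbb Ey^t\ge(1-e^{-1})t_*/(64t)\ge t_*/(128t)$.

At most $T$ labels have been seen. The component of $\nabla f(x^t)$ corresponding to $y$ is therefore
$$
A\Big(y^t-\frac1n\sum_jq_j\Big)\ge A\Big(y^t-\frac1{256T}\Big).
$$
Its expectation is at least $At_*/(256t)$. ∎

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 4.3.** Put $t_0=\lceil H/(\lambda\alpha)\rceil$, $t_\nu=2^\nu t_0$ and $\theta_\nu=2^{-\nu}$. Apply Lemma 4.2 to those $t_\nu\le T$, with $A^2=c_0\min\{\sigma^2,L\Delta\}/3$. Condition (2) holds because $\theta_\nu\lambda\alpha t_\nu\ge H$ and $\sum_\nu\theta_\nu\le2$.

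Every $t\in[2t_0,T]$ lies in some interval $[2t_\nu,4t_\nu)$. There $\theta_\nu(\tau_t-\tau_{t_\nu})\ge H$, so $\mathbb E\|\nabla f(x^t)\|\ge A/1024$. Since $2t_0\le C\log\bar m/(L\alpha)$, Jensen's inequality gives the second bound.

For $t<2t_0$ we have $\tau_t\le4(H+1)$. Add a clock starting at step $1$ with this duration and gap $\Delta/2$. It has $\varepsilon^2\ge cL\Delta/\log\bar m$, which gives the first bound. ∎

**Proof of Theorem 4.4.** It suffices to obtain each term of (1) on some instance.

*The second term.* Assume $m<\infty$. Take the two losses $\lambda y^2/2\mp\sigma y$, started at $y=0$. Their mean has gap zero and derivative $\lambda y$. With independent signs $\omega_i$,
$$
\lambda y^t=\sigma\sum_i\ell_{t,i}\,\omega_i,\qquad \ell_{t,i}=\sum_{s<t}\lambda w_{s,i}\prod_{s<r<t}(1-\gamma_r)\ge0 .
$$

Set $t_0=1$, and let $t_{k+1}$ be the first step with $\tau_{t_{k+1}}\ge\tau_{t_k}+1$. These steps divide $\{1,\dots,T\}$ into blocks, the last possibly incomplete. For a complete block $k$, let $Z_k=\bigcup_{t_k\le s<t_{k+1}}M_s$. Index $s$ enters the memory with probability at most $m/s$, so
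$$
\mathbb E|Z_k|\le m\big(1+\log(t_{k+1}/t_k)\big).
$$

For $t$ in block $k+1$, we have $\tau_t-\tau_{t_k}\le3$. Replay carries at least half the weight of block $k$, and $1-\gamma_r\ge e^{-2\gamma_r}$. Hence $\sum_{i\in Z_k}\ell_{t,i}\ge e^{-6}/2$. Cauchy–Schwarz and Jensen give
$$
\mathbb E(\lambda y^t)^2=\sigma^2\,\mathbb E\sum_i\ell_{t,i}^2\ge\frac{c\sigma^2}{m(1+\log(t_{k+1}/t_k))}. \tag{9}
$$

Let $\Lambda=\max\{1,\sqrt{\sigma^2\log T/(mL\Delta)}\}$, which is at most $\log T$ for $T\ge T_0$. At most $\log T/\Lambda$ complete blocks have $\log(t_{k+1}/t_k)>\Lambda$. Start a clock of duration $1$ at $t_{k+1}$ for each of them, and another at step $1$. A total gap of $\Delta$ allows $\varepsilon^2=cL\Delta\Lambda/\log T$.

Every step is covered by a clock or by (9) with logarithm at most $\Lambda$. Therefore
$$
\min_{t\le T}\mathbb E\|\nabla f(x^t)\|^2\ge c\min\Big\{\frac{L\Delta\Lambda}{\log T},\frac{\sigma^2}{m\Lambda}\Big\}
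=c\min\Big\{\frac{\sigma^2}m,\ \sigma\sqrt{\frac{L\Delta}{m\log T}}\Big\}.
$$

*The first term.* Let $m_*$ be a sufficiently large number depending only on $L\Delta/\sigma^2$. If $\bar m\le m_*$ and $T\ge T_0$, then $m\le m_*$ and the second term of (1) dominates the first. So assume $\bar m>m_*$.

Put $B=\lfloor(\log\bar m)^{1/4}\rfloor\ge2$ and $t_\nu=2B^\nu$ for $\nu\ge0$. Let $J$ count those $t_\nu\le T$, so that $J+1\le3\log T/\log B$. Start clocks of duration $H$ at step $1$ and at each $t_\nu\le T$, with
$$
\varepsilon^2=\frac{\lambda\Delta}{2(J+1)(H+1)}\ge\frac{cL\Delta\log\log\bar m}{\log\bar m\,\log T}.
$$
Their total gap is at most $\Delta/2$.

Add the trap with $A=B\varepsilon$ and $\theta_\nu=1$, using those $t_\nu$ for which $\lambda\alpha_{t_\nu}t_\nu\ge3$. Since $A^2(1+J)\le L\Delta/\sqrt{\log\bar m}$, condition (2) holds by the choice of $m_*$.

Step $1$ is covered by its clock. Any other $t\le T$ lies in some $[t_\nu,Bt_\nu)$. If $\tau_t-\tau_{t_\nu}\le H$, a clock gives $\|\nabla f(x^t)\|\ge\varepsilon$. Otherwise, monotonicity gives
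$$
6B\le H<\tau_t-\tau_{t_\nu}\le2\lambda\alpha_{t_\nu}Bt_\nu .
$$
Thus $t_\nu$ was included in the trap, and $\mathbb E\|\nabla f(x^t)\|\ge A/(256B)=\varepsilon/256$. Jensen's inequality completes the proof. ∎

### A.3 Proof of the Upper Bound

**Proof of Theorem 5.1.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The noise $\xi_i=\nabla f_i-\nabla f$ is $2L$-Lipschitz, is bounded by $\sigma$, and has mean zero at each fixed point. Define
$$
e_t=\frac1{m_t}\sum_{i\in M_t}\xi_i(x^t),\qquad G_t=\|\nabla f(x^t)\|_{L^2},\qquad E_t=\|e_t\|_{L^2}.
$$
For a sequence $a$, put $\|a\|_\eta^2=\sum_{t\le T}\eta_ta_t^2/\sum_{t\le T}\eta_t$. The steps (3) satisfy
$$
\sum_{i\le s<t}L\eta_s\le h\log\frac ti,\qquad \sum_{t\le T}L\eta_t\ge\frac h4\log T,\qquad\sum_t(L\eta_t)^2\le\frac{h^2}{\sqrt T}, \tag{10}
$$
and $L\eta_t\le h/\sqrt T\le\frac14$ for $T\ge T_0$.

*Step 1: Descent.* Given the past, $x^{t+1}-x^t$ has mean $-\eta_t\nabla f(x^t)-\alpha_te_t$ and variance at most $\eta_t^2\sigma^2$. Its norm is at most $\eta_t(\|\nabla f(x^t)\|+\sigma)$. Smoothness gives
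$$
\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\eta_tG_t^2-\alpha_t\mathbb E\langle\nabla f(x^t),e_t\rangle+L\eta_t^2(G_t^2+\sigma^2).
$$
Summing and using (10),
$$
\frac34\|G\|_\eta^2\le\frac{4L\Delta}{h\log T}+\frac{\sigma^2h}{\sqrt T}+\frac{\sum_t\eta_t\,|\mathbb E\langle\nabla f(x^t),e_t\rangle|}{\sum_t\eta_t}. \tag{11}
$$

*Step 2: Influence of one example.* Let $x^{t,i}$ be the iterate obtained with the same sampling when $f_i$ is replaced by $f$. It does not depend on $j_i$. At step $s$, the distance between the two runs is multiplied by at most $1+L\eta_s$ and then increased by at most $\sigma w_{s,i}$. Since $w_{s,i}=0$ for $s<i-1$, (10) gives, for $i\le t$,
$$
\|x^t-x^{t,i}\|\le d_{t,i}:=\sigma(t/i)^h\sum_{s<t}w_{s,i}.
$$
The same bound holds if another loss has already been replaced by $f$. Note that $d_{t,i}$ depends only on the sampling.

Conditionally on $i\in M_t$, the sum $\sum_{s<t}w_{s,i}$ has mean at most $\alpha_1+\sum_{i\le s<t}\alpha_s(1/m+1/s)$ and variance at most $\sum_s\alpha_s^2$. By (3) and (10),
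$$
L\,\mathbb E[d_{t,i}^2\mid i\in M_t]^{1/2}\le\frac{C\sigma h}\mu\,(t/i)^h\big(1+\log(t/i)\big).
$$

For a deterministic set $Y\subseteq\{1,\dots,t\}$, let $D_t(Y)=\frac L{m_t}\sum_{i\in M_t\cap Y}d_{t,i}$. Cauchy–Schwarz and $\Pr(i\in M_t)=m_t/t$ yield
$$
\|D_t(Y)\|_{L^2}^2\le\frac{C\sigma^2h^2}{\mu^2}\cdot\frac1t\sum_{i\in Y}(t/i)^{2h}\big(1+\log(t/i)\big)^2. \tag{12}
$$

*Step 3: Small memory.* In the first case of (3), we have $h\le\frac14$ and, for $T\ge T_0$, $\mu=m$. Take $D_t=D_t(\{1,\dots,t\})$. The average in (12) is at most $\int_0^1u^{-1/2}(1-\log u)^2du<\infty$. Hence $\|D_t\|_{L^2}\le C\sigma h/m$.

Given the sampling, $\langle\nabla f(x^{t,i}),\xi_i(x^{t,i})\rangle$ has mean zero. It differs from $\langle\nabla f(x^t),\xi_i(x^t)\rangle$ by at most $Ld_{t,i}(2\|\nabla f(x^t)\|+\sigma)$. Therefore
$$
|\mathbb E\langle\nabla f(x^t),e_t\rangle|\le(2G_t+\sigma)\|D_t\|_{L^2}\le\frac{G_t^2}4+\frac{C\sigma^2h}m .
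$$
Substituting in (11),
$$
\|G\|_\eta^2\le C\Big(\frac{L\Delta}{h\log T}+\frac{\sigma^2h}m\Big)\le C\sigma\sqrt{\frac{L\Delta}{m\log T}} .
$$
In this case the square-root term attains the minimum in (1), so the bound is at most $C\rho(m,T)$.

*Step 4: Large memory, recent examples.* Consider the second case of (3). For $T\ge T_0$ we have $\mu\ge e^{12}$. Put $k_0=\lceil2\log_2\log\mu\rceil$, so that $h=\log\mu/(4k_0)$.

Fix $t\ge T^{1/4}$, so that $m_t\ge\mu$. Let $Y=\{i:2^{-k_0}t<i\le t\}$. Since $2^{k_0h}\le\mu^{1/4}$ and $h(1+k_0)\le\log\mu$, (12) gives $\|D_t(Y)\|_{L^2}\le C\sigma/\sqrt\mu$.

Condition on the sampling and put $u_i=\xi_i(x^{t,i})$. For $l\ne i$, let $u_i^l$ be the same vector when $f_l$ is also replaced by $f$. It does not depend on $j_l$, whereas $u_l$ and $u_l^i$ have mean zero over $j_l$. Using this and its symmetric version,
$$
\mathbb E\langle u_i,u_l\rangle=\mathbb E\langle u_i-u_i^l,\ u_l-u_l^i\rangle\le4L^2d_{t,i}d_{t,l}.
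$$
Also $\|u_i\|\le\sigma$ and $\|\xi_i(x^t)-u_i\|\le2Ld_{t,i}$. Summing and then averaging over the sampling,
$$
\Big\|\frac1{m_t}\sum_{i\in M_t\cap Y}\xi_i(x^t)\Big\|_{L^2}\le\frac\sigma{\sqrt{m_t}}+4\|D_t(Y)\|_{L^2}\le\frac{C\sigma}{\sqrt\mu}. \tag{13}
$$

*Step 5: Large memory, old examples.* For $k\ge k_0$, let
$$
Y_k=\{i:2^{-k-1}t<i\le2^{-k}t\},\qquad N_k=|M_t\cap Y_k|,\qquad p=p_k(t)=\max\{1,\lfloor2^{-k-1}t\rfloor\}.
$$
The variable $N_k$ is hypergeometric, so $\operatorname{Var}N_k\le\mathbb EN_k\le2^{-k}m_t$.

Given the sampling, $x^p$ is independent of the labels indexed by $Y_k$. Hence
$$
\Big\|\sum_{i\in M_t\cap Y_k}\xi_i(x^p)\Big\|_{L^2}\le\sigma\sqrt{\mathbb EN_k}.
$$
Replacing $x^p$ by $x^t$ changes this sum by at most
$$
N_k\min\{2\sigma,2L\|x^t-x^p\|\}\le2L(\mathbb EN_k)\|x^t-x^p\|+2\sigma|N_k-\mathbb EN_k| .
$$
The contribution of $Y_k$ to $E_t$ is thus at most
$$
3\sigma2^{-k/2}/\sqrt\mu+2^{1-k}L\|x^t-x^p\|_{L^2}.
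$$

Split $x^t-x^p$ into its conditional means and a martingale. By Step 1 and (10),
$$
L\|x^t-x^p\|_{L^2}\le\big(P_k(G+E)\big)_t+\sigma hT^{-1/4},\qquad (P_ka)_t:=\sum_{p_k(t)\le s<t}L\eta_sa_s .
$$
Combine these bounds with (13), and use $E_t\le\sigma$ for $t<T^{1/4}$. For all $t\le T$,
$$
E_t\le\frac{C\sigma}{\sqrt\mu}+\sigma\mathbf 1\{t<T^{1/4}\}+\sum_{k\ge k_0}2^{1-k}\big(P_k(G+E)\big)_t . \tag{14}
$$

*Step 6: Absorbing the bias.* The pairs $(s,t)$ occurring in $P_k$ satisfy $s<t\le2^{k+2}s$. By (10), the sum of $L\eta_s$ over these $s$ for fixed $t$ is at most $h(k+2)$. So is the sum of $L\eta_t$ over these $t$ for fixed $s$. Cauchy–Schwarz then gives $\|P_ka\|_\eta\le h(k+2)\|a\|_\eta$. Furthermore,
$$
\sum_{k\ge k_0}2^{1-k}h(k+2)=4h(k_0+3)2^{-k_0}\le\frac4{\log\mu}\le\frac13 .
$$

The steps $t<T^{1/4}$ carry a fraction at most $CT^{-1/4}\le C/\mu$ of the total weight. Taking norms in (14) and rearranging,
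$$
\|E\|_\eta\le\frac{C\sigma}{\sqrt\mu}+\frac12\|G\|_\eta .
$$
The last term of (11) is at most $\|G\|_\eta\|E\|_\eta$. It follows that
$$
\|G\|_\eta^2\le C\Big(\frac{L\Delta}{h\log T}+\frac{\sigma^2}\mu\Big).
$$

Finally, $h\ge c\log\bar m/\log\log\bar m$ and $1/\mu\le1/m+T^{-1/4}$. For $T\ge T_0$, the first term of (1) absorbs $\sigma^2T^{-1/4}$. In the present case the minimum in (1) equals $\sigma^2/m$. Hence $\|G\|_\eta^2\le C\rho(m,T)$. Together with Theorem 4.4, this gives $\mathcal R(m,T)=\Theta(\rho(m,T))$. ∎

**Proof of Corollary 5.2.** A schedule can be extended by zeros, so $\mathcal R(m,T)$ is nonincreasing in $T$. It is positive at $T_0$, so $T(\epsilon)>T_0$ for small $\epsilon$. For $m=\infty$, (1) equals $L\Delta\log\log T/\log^2T$. For fixed finite $m$ and large $T$, it is of order $\sigma\sqrt{L\Delta/(m\log T)}$. Solving each expression for $\log T$ gives the result. ∎
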